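# Playing It Safe in a Crowd: Safe Actions in Finite Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** An action is *safe* at a utility function if no increase in risk aversion removes a belief from the set at which the action is optimal. With two actions, the payoff inequalities of Pease and Whitmeyer decide safety, and the initial utility function is irrelevant. I determine what survives in larger finite menus. Fix a finite set of at least three prizes, and consider actions that, for every utility function, are uniquely optimal at some belief. The sets of utility functions at which such actions are safe are exactly the closed sets, semialgebraic over the rationals, that are preserved by raising the utility of the best prize. Each arises for an action that is pairwise safer than all of its rivals but one. Deciding safety at all utility functions takes polynomial time with three prizes, is coNP-complete with any fixed larger number, and is $\forall\mathbb R$-complete in general.

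***Keywords:*** Risk Aversion; Robust Comparative Statics; Universality; Computational Complexity

***JEL Classifications:*** C6; D8

## 1 Introduction

Predictions about *risk aversion* are most useful when they require little knowledge of the decision-maker (DM). An analyst may see the payoffs on offer, but she rarely sees the DM's belief or utility function.

Pease and Whitmeyer (2023), henceforth PW, show that with two actions she needs neither. They call $a$ *safer* than $b$ if a preference for $a$ over $b$ survives every increase in risk aversion, at every belief. They characterize this relation by two inequalities for each pair of states. The test is ordinal and quick, and it gives the same answer whichever utility function the DM starts with.

Most choices, however, involve more than two actions. The corresponding question is whether a DM who finds $a$ optimal in a *menu* still does so after becoming more risk averse. It suffices that $a$ be safer than each rival. But this is not necessary, because the beliefs at which one rival overtakes $a$ may be beliefs at which another had already beaten it. One would like a weaker payoff condition that is exact.

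This paper shows how far such an extension can go. Say that $a$ is *safe at* $u$ if its optimality survives every increase in risk aversion from $u$, at every belief. Call the set of such $u$ its *safe set*. Theorem 3.1 lists all safe sets, for finite menus on a fixed set of at least three prizes and for actions that are uniquely optimal at some belief under every utility function. Apart from closedness and semialgebraicity, there is exactly one restriction: *raising the utility of the best prize preserves safety*. Every set with these properties occurs, even if PW's test fails against only one rival.

To illustrate, I give a menu of five actions in which one action is safe for a risk-neutral DM and for no DM with a strictly concave utility. With four prizes, safety can also appear and disappear any finite number of times as a constant coefficient of absolute risk aversion rises.

The simplicity of the test is lost as well. With $k$ rivals, it suffices to inspect $k+1$ states at a time, and fewer may not do (Proposition 4.1). Deciding safety at all utility functions is easy with three prizes and coNP-complete with four. With no bound on the number of prizes, it is as hard as deciding that a system of real polynomial inequalities has no solution (Theorem 4.2).

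**Applications:** I draw consequences for DMs with constant absolute risk aversion and for DMs who receive information before choosing.

### 1.1 Related Work

Hammond (1974) and Jewitt (1987) study when a preference between two lotteries survives an increase in risk aversion. PW give the belief-free counterpart, relate it to the aggregation theorem of Quah and Strulovici (2012), and rank the actions in monotone decision problems.

Two later papers meet the difficulty created by additional rivals while studying changes in payoffs. Pease and Whitmeyer (2024, §5.2) observe that the next-best action can vary with risk aversion, and they impose assumptions that fix the set of relevant rivals. For a similar reason, Whitmeyer (2025) obtains necessary and sufficient conditions that do not coincide. I know of no earlier description of safe sets or of the complexity of safety in menus.

Whether an action is optimal at *some* belief is much better behaved. That property is monotone in risk aversion (Battigalli et al., 2016; Weinstein, 2016; see also Curello, Sinander, and Whitmeyer, 2025), and its utility-free version has a simple characterization (Börgers, 1993). Theorem 3.1 is closer in spirit to the universality theorems for Nash equilibria of Datta (2003) and Vigeral and Viossat (2016).

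I borrow two constructions. Asadi and Chatterjee (2026) realize every real algebraic number as an eigenvalue of a rational matrix with positive left and right eigenvectors. Lemma A.4 uses their multiplication matrices and extends this fact to arbitrary ordered fields, where their density argument is unavailable. The four-prize hardness proof adapts the device of Matsui (1996) for forcing integrality with a single square.

## 2 Model

Fix a set of monetary prizes $X=\{x_0<\dots<x_m\}$ with $m\ge2$. A *menu* consists of a finite set of states $\Theta$ and a set $A\subseteq X^\Theta$ of at least two actions. Action $a$ pays $a_\theta$ in state $\theta$, and the other actions are its *rivals*. The DM maximizes expected utility, given a belief $\mu\in\Delta(\Theta)$ and a strictly increasing utility function $u$.

Only the values of $u$ on $X$ matter. Normalize $u(x_0)=0$ and $u(x_{m-1})=1$, and write
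$$z_p=1-u(x_p)\quad(0\le p\le m-2),\qquad s=u(x_m)-1 .$$
Thus $z_0=1$, and a utility function is a point $(z,s)$ of
$$\mathcal U=Z\times(0,\infty),\qquad Z=\{(z_1,\dots,z_{m-2}):1>z_1>\dots>z_{m-2}>0\}.$$
With three prizes, $Z$ is a single point. Let $P_u(a)$ be the set of beliefs at which $a$ is optimal in $A$ under $u$.

**Definition 2.1.** Action $a$ is *safe at* $u$ if $P_u(a)\subseteq P_{\phi\circ u}(a)$ for every strictly increasing, concave $\phi$. Its *safe set* is the set of $u\in\mathcal U$ at which it is safe. It is *safe* if its safe set is $\mathcal U$.

Call an action *essential* if, for every $u$, it is uniquely optimal at some belief. In a binary menu this says that the action is not weakly dominated, as PW assume. Their relation "$a$ is safer than $b$" means that $a$ is safe in $\{a,b\}$.

**Theorem 2.2** (PW, Theorem 3.1). *Suppose neither of $a,b$ weakly dominates the other. Then $a$ is safer than $b$ if and only if $b_{\theta'}\ge a_\theta$ and $a_{\theta'}\ge b_\theta$ whenever $a_\theta>b_\theta$ and $a_{\theta'}<b_{\theta'}$.*

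### 2.1 Capped Utilities

Let $u^t=\min\{u,u(x_t)\}$. A standard decomposition of concave functions reduces safety to these caps.

**Lemma 2.3.** *Action $a$ is safe at $u$ if and only if $P_u(a)\subseteq P_{u^t}(a)$ for $t=1,\dots,m-1$.*

*Proof.* On $X$, any $\phi\circ u$ is a constant plus a nonnegative combination of $u^1,\dots,u^{m-1},u$. Conversely, $u^t+\varepsilon u$ is a strictly increasing, concave transformation of $u$, and we may let $\varepsilon\downarrow0$. ∎

In a binary menu of undominated actions, the safe set is $\mathcal U$ or empty. Indeed, suppose $(\theta,\theta')$ violates PW's inequalities, and fix any $u$. Take the belief on these two states at which the DM is indifferent. If $a_{\theta'}<b_\theta$, then $b$ is strictly better under the cap at $b_\theta$. If $b_{\theta'}<a_\theta$, it is strictly better under the cap at $b_{\theta'}$.

## 3 Main Result

Throughout, a set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities with **rational** coefficients. A set $U\subseteq\mathcal U$ is *top-monotone* if $(z,s)\in U$ and $s'>s$ imply $(z,s')\in U$.

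**Theorem 3.1.** *Fix a finite set $X$ of at least three prizes. For $U\subseteq\mathcal U$, the following are equivalent:*

1. *$U$ is the safe set of an essential action in some menu.*
2. *$U$ is closed in $\mathcal U$, semialgebraic, and top-monotone.*
3. *$U$ is the safe set of an action that is safer than all of its rivals but one, in a menu whose actions are all essential.*

*Proof.* Clearly $3\Rightarrow1$. For $1\Rightarrow2$, Lemma 2.3 describes the safe set by a first-order formula with rational coefficients, so the set is semialgebraic by the Tarski–Seidenberg theorem. Top-monotonicity is Proposition 3.2 below.

For closedness, let $a$ be safe at $u_n\to u\in\mathcal U$, and take $\mu\in P_u(a)$. Choose $\nu$ at which $a$ is uniquely optimal under $u$. For $\varepsilon\in(0,1)$, action $a$ is uniquely optimal at $(1-\varepsilon)\mu+\varepsilon\nu$ under $u$. For large $n$ it is therefore optimal there under $u_n$, and hence under each $u_n^t$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ gives $\mu\in P_{u^t}(a)$.

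The substance of the theorem is $2\Rightarrow3$, which is proved in Appendix A.1. ∎

Property 2 places no shape restriction on how safety depends on the utilities of the lower prizes. For *any* relatively closed semialgebraic $W\subseteq Z$, some action is safe exactly when $z\in W$. Property 3 shows how abruptly this freedom appears. If PW's test is passed against every rival, the safe set is $\mathcal U$. One failure already permits every set that any number of failures permits.

### 3.1 Intuition

Take $X=\{0,1,2,3\}$, so that $z=u(2)-u(1)$, and consider this menu:

| State | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $a$ | 1 | 1 | 2 | 2 | 2 | 3 |
| $b$ | 2 | 2 | 1 | 1 | 0 | 2 |
| $c$ | 2 | 1 | 2 | 2 | 1 | 3 |
| $d$ | 1 | 2 | 0 | 2 | 1 | 3 |
| $e$ | 1 | 2 | 2 | 0 | 1 | 3 |

Action $a$ is safer than $c$, $d$, and $e$. Its expected-utility advantages over them are
$$g_c=z(\mu_5-\mu_1),\qquad g_d=\mu_3+z(\mu_5-\mu_2),\qquad g_e=\mu_4+z(\mu_5-\mu_2).$$
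Its advantage over $b$ is $g+s\mu_6$, where $g=\mu_5+z(\mu_3+\mu_4-\mu_1-\mu_2)$.

Under the cap at prize 1, $a$ is always optimal. The cap at prize 2 only deletes the term $s\mu_6$. Adding weight to state 6 can always make $a$ better than $b$ without changing the signs of $g_c,g_d,g_e,g$. Hence $a$ is safe at $u$ exactly when $g_c,g_d,g_e\ge0$ imply $g\ge0$.

- If $z=1/2$, the implication holds, since $g=g_c+\frac12g_d+\frac12g_e$.
- If $z>1/2$, weights $(1,1,0,0,1)$ on the first five states give $g_c=g_d=g_e=0$ and $g=1-2z<0$.
- If $z<1/2$, weights $(0,1,z,z,0)$ give $g_c=g_d=g_e=0$ and $g=z(2z-1)<0$.

So $a$ is safe at $u$ if and only if $u(1)$ is the midpoint of $u(0)$ and $u(2)$.

The general construction follows this pattern. Safety amounts to the existence of multipliers, here $(1,\frac12,\frac12)$, that derive the comparison with $b$ from the other comparisons. Each state constrains the multipliers, and suitable states force them to add and multiply the $z_p$. The top prize cannot be used so freely, for the following reason.

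**Proposition 3.2.** *The safe set of any action in any menu is top-monotone.*

*Proof.* Let $a$ be safe at $u=(z,s)$, and let $u'=(z,s')$ with $s'>s$. The two utilities have the same caps $u^1,\dots,u^{m-1}$, so it suffices to show $P_{u'}(a)\subseteq P_u(a)$.

Take $\mu\in P_{u'}(a)$. Form $\mu_\lambda$ by multiplying by $\lambda\ge1$ the weights of the states in which $a$ pays $x_m$; normalization is immaterial. At $\lambda=s'/s$, the weighted advantage of $a$ over any rival is, state by state, at least as large under $(\mu_\lambda,u)$ as under $(\mu,u')$. Thus $a$ is optimal there under $u$.

Suppose $\mu\notin P_u(a)$, and let $\lambda>1$ be the least value at which $a$ is optimal under $u$. Under $u$, some rival $c$ then beats $a$ at $\mu$ and ties with it at $\mu_\lambda$. So $c$ pays less than $x_m$ in a reweighted state of positive probability, and therefore $a$ strictly beats $c$ at $\mu_\lambda$ under $u'$. But
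$$u=\frac{s}{s'}\,u'+\Big(1-\frac{s}{s'}\Big)u^{m-1}.$$
Hence $c$ strictly beats $a$ at $\mu_\lambda$ under $u^{m-1}$, contradicting Lemma 2.3. ∎

The harder part of Theorem 3.1 is to realize every threshold for $s$ that Property 2 allows, including irrational and discontinuous ones, using only constraints that loosen as $s$ rises.

## 4 Further Results

### 4.1 The Number of States

PW's test looks at two states at a time. Each additional rival requires one more.

**Proposition 4.1.** *An action with $k$ rivals is safe at $u$ if and only if it is safe at $u$ in every restriction of the menu to at most $k+1$ states. For every $k\ge1$, there is a three-prize menu in which an action with $k$ rivals is safe in every restriction to $k$ states but has an empty safe set.*

*Proof.* The inclusions in Lemma 2.3 need only be checked at vertices of $P_u(a)$. This polytope is cut from the simplex by $k$ inequalities, so each vertex has at most $k+1$ positive coordinates.

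For the example, use prizes $0,1,2$ and states $1,\dots,k+1$. Let $a=(0,1,\dots,1,2)$ and $b=(1,\dots,1)$. For $i<k$, obtain $c_i$ from $a$ by adding one in state $i$ and subtracting one in state $i+1$. By Theorem 2.2, $a$ is safer than each $c_i$. Under the cap $u^1$, $b$ beats $a$ exactly when $\mu_1>0$.

If $\mu\in P_u(a)$ and $\mu_1>0$, the comparisons with $c_1,\dots,c_{k-1}$ force $\mu_2,\dots,\mu_k>0$, and the comparison with $b$ forces $\mu_{k+1}>0$. Such a belief exists for every $u$: choose the successive weights large enough. ∎

### 4.2 Complexity

Safety at all utility functions depends only on the ranks of the payoffs. Consider the problem of deciding it from the table of ranks. The class $\forall\mathbb R$, which contains coNP, consists of the problems reducible in polynomial time to deciding that a system of integer polynomial inequalities has no real solution.

**Theorem 4.2.** *Deciding whether a given action in a given menu is safe is*

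1. *solvable in polynomial time with three prizes;*
2. *coNP-complete with any fixed number of prizes greater than three;*
3. *$\forall\mathbb R$-complete when the number of prizes is unrestricted.*

*Both lower bounds hold even if all actions are essential and the given action is safer than all of its rivals but one.*

*Proof.* See Appendix A.2. ∎

Unless $\mathrm P=\mathrm{NP}$, then, no condition checkable in polynomial time extends Theorem 2.2 to an exact test for menus with four prizes.

## 5 Applications

### 5.1 Constant Absolute Risk Aversion

With two actions, safety can be tested at any one convenient utility function. In larger menus, even a one-parameter family of initial utilities need not yield a threshold.

**Corollary 5.1.** *Let $J\subset(0,\infty)$ be a finite union of compact intervals, possibly degenerate, whose endpoints are logarithms of rational numbers. There is a menu with prizes $0,1,2,3$ and an action that, for $\rho>0$, is safe at $u(x)=-e^{-\rho x}$ if and only if $\rho\in J$.*

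*Proof.* After normalization, $z=1/(1+e^\rho)$. Apply Theorem 3.1 to $\{1/(1+e^\rho):\rho\in J\}\times(0,\infty)$. ∎

Three prizes would not suffice. In that case $s$ decreases in $\rho$, so Proposition 3.2 shows that safety at $\rho$ implies safety at every smaller coefficient.

### 5.2 Learning

Suppose the DM has a full-support prior, observes an exogenous signal, and chooses $a$ whenever it is optimal. The argument for PW's Corollary 4.5 gives the following.

**Corollary 5.2.** *Action $a$ is safe at $u$ if and only if, for every signal, every increase in risk aversion from $u$ weakly raises the probability of choosing $a$.*

*Proof.* Safety gives the conclusion posterior by posterior. Conversely, suppose $\mu\in P_u(a)\setminus P_{\phi\circ u}(a)$. Write the prior as $\varepsilon\mu+(1-\varepsilon)\nu$ with $\varepsilon>0$, and take a signal that induces $\mu$ with probability $\varepsilon$ and otherwise reveals the state. Optimality in a known state does not depend on the utility function, so the probability of $a$ falls by $\varepsilon$. ∎

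Theorems 3.1 and 4.2 therefore also apply to predictions about choice frequencies that are robust to the DM's information.

## 6 Discussion

PW's test is exact, involves two states at a time, and does not depend on the initial utility function. Applied rival by rival, it remains a useful sufficient condition in any menu. An exact condition must give up the other two features, and with four or more prizes it must also give up tractability, unless $\mathrm P=\mathrm{NP}$.

These conclusions concern unrestricted finite menus. The constructions use many tied payoffs and are not monotone decision problems, so they leave room for simple exact tests on structured domains. Also, the proof of Theorem 3.1 uses compactness and gives no bound on the size of the menu realizing a general set. The menus used for Theorem 4.2 are explicit and of polynomial size.

## A Omitted Proofs

### A.1 Theorem 3.1 Proof

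It remains to prove $2\Rightarrow3$. Lemmas A.1 and A.2 turn certain parametrized linear systems into menus. Lemmas A.3–A.6 show that these systems describe every set with Property 2. Vector inequalities are componentwise.

For a nonempty finite set $I$, a vector $y\in\mathbb R_+^I$, and $J\subseteq I$, write $y(J)=\sum_{i\in J}y_i$. An *elementary system* is a finite list of constraints of the forms
$$z_p\,y(J)\le z_q\,y(J')\qquad\text{and}\qquad y(J)\le s\,y(J'),$$
where $0\le p,q\le m-2$ and $J,J'\subseteq I$. Its *solvability set* is the set of $(z,s)\in\mathcal U$ at which it has a nonzero solution $y\ge0$.

**Lemma A.1.** *The solvability set of an elementary system has Property 3, and the menu can be built in polynomial time.*

*Proof.* First append the trivial constraints $y(\varnothing)\le y(\varnothing)$ and $y_i\le y_i$ for $i\in I$, regarded as being of the first form with $p=q=0$.

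The actions are $a$, $b$, and *auxiliary* rivals $c_i,d_i$ for $i\in I$. Every payoff not specified below is $x_{m-1}$. The *ordinary* states are:

- (i) A state in which $a$ and all $d_i$ pay $x_{m-2}$, and a state in which $a$ and all $c_i$ pay $x_{m-2}$.
- (ii) For each constraint $z_py(J)\le z_qy(J')$, a state in which $b$ pays $x_q$, each $c_i$ with $i\in J$ pays $x_p$, and each $d_i$ with $i\notin J'$ pays $x_q$.
- (iii) For each constraint $y(J)\le sy(J')$, a state in which each $c_i$ with $i\in J$ pays $x_0$ and each $d_i$ with $i\in J'$ pays $x_m$.
- (iv) For each auxiliary rival, a state in which it pays $x_m$.

There are two further states. In $\tau$, every action except $b$ pays $x_m$. In $\pi$, only $b$ pays $x_m$.

Each rival is uniquely optimal in a state of type (iv) or in $\pi$. Action $a$ is uniquely optimal at the uniform belief over the states attached to the trivial constraints. Hence all actions are essential.

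Where $a$ beats an auxiliary rival, it pays $x_{m-1}$ and the rival at most $x_{m-2}$. Where it loses, it pays at least $x_{m-2}$ and the rival at least $x_{m-1}$. By Theorem 2.2, $a$ is safer than every auxiliary rival. The state $\tau$ and either state in (i) show that it is not safer than $b$.

For a rival $e$, let $g_e$ be the vector $(u(a_\theta)-u(e_\theta))_\theta$ over the ordinary states. I claim that $a$ is safe at $u$ if and only if, for all nonnegative weights $\mu$ on those states,
$$\mu\cdot g_e\ge0\ \text{ for all auxiliary }e\quad\Longrightarrow\quad\mu\cdot g_b\ge0. \tag{1}$$

To see this, use Lemma 2.3. Since $a$ never pays less than $x_{m-2}$, it is always optimal under $u^t$ for $t\le m-2$. The cap $u^{m-1}$ cannot reduce its advantage over an auxiliary rival, because $a$ pays $x_m$ only in $\tau$, where that rival does too. Under this cap, its advantage over $b$ is exactly $\mu\cdot g_b$. Finally, $a$ ties with the auxiliary rivals in $\tau$ and $\pi$, so every belief in $P_u(a)$ satisfies the premise of (1). Thus (1) implies safety. If instead $\mu$ violates (1), adding enough weight to $\tau$ and normalizing gives a belief in $P_u(a)\setminus P_{u^{m-1}}(a)$.

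By Farkas' lemma, (1) holds if and only if there are $y,y'\in\mathbb R_+^I$ with
$$\sum_iy_ig_{c_i}+\sum_iy_i'g_{d_i}\le g_b.$$
States (iv) impose nothing, while states (i)–(iii) impose
$$y(I)\ge1,\quad y'(I)\ge1,\qquad z_py(J)+z_qy'(I\setminus J')\le z_q,\qquad y(J)\le sy'(J').$$
The empty trivial constraint gives $y'(I)\le1$, so $y'(I)=1$. The inequalities from (ii) become $z_py(J)\le z_qy'(J')$. The other trivial constraints now give $y\le y'$, and $y(I)\ge1$ forces $y=y'$. The multipliers are therefore exactly the pairs $(y,y)$ in which $y$ solves the system and $y(I)=1$. ∎

Call a set *representable* if it equals
$$\{(z,s)\in\mathcal U:\ M(z)y\le sN(z)y\text{ for some nonzero }y\ge0\},$$
where $M$ and $N$ are matrices over $\mathbb Q[z]$ and the entries of $N$ are nonnegative on $Z$.

**Lemma A.2.** *Every representable set is the solvability set of an elementary system. If $N=0$ and the entries of $M$ have degree at most two, the system can be built in polynomial time.*

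*Proof.* Scale $M$ and $N$ so that all coefficients are integers. Two elementary constraints can define a new variable as a copy of an old one, a sum of distinct old ones, or $z_p$ times an old one. Repeating these operations defines any expression $\sum_jf_j(z)y_j$ in which the $f_j$ have nonnegative integer coefficients. Integer multiples are obtained by repeated doubling, which gives the time bound.

For each row $r$, write $M_r=M_r^+-M_r^-$ and $N_r=N_r^+-N_r^-$, where the four terms have nonnegative coefficients. Introduce $w_r,w_r'\ge0$ and impose
$$w_r+N_r^-y=N_r^+y,\qquad w_r'\le sw_r,\qquad M_r^+y\le M_r^-y+w_r'.$$
Since $N_ry\ge0$, a vector $y\ge0$ extends to a solution exactly when $My\le sNy$. If $y=0$, all new variables vanish, so nonzero solutions correspond to nonzero $y$. ∎

A *basic open set* is a set $D=\{z\in Z:p_1(z)>0,\dots,p_r(z)>0\}$ with $p_i\in\mathbb Q[z]$. All rational functions below have rational coefficients.

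**Lemma A.3.** *Representable sets are closed under finite unions and intersections. Moreover, let $D$ be basic open, $M$ a matrix of rational functions whose denominators do not vanish on $D$, and $N$ a nonnegative rational matrix. Then the following subset of $\mathcal U$ is representable:*
$$\{z\notin D\}\ \cup\ \{z\in D\text{ and }M(z)y\le sNy\text{ for some nonzero }y\ge0\}. \tag{2}$$

*Proof.* For a union, use block-diagonal matrices. For an intersection, also require the two blocks of $y$ to have equal sums. The set $\{p(z)\le0\}$ is represented by $M=(p)$ and $N=(0)$, so $\{z\notin D\}$ is representable. To obtain (2), multiply $M$ and $N$ by the square of a common denominator and take the union with $\{z\notin D\}$. ∎

The next lemma produces algebraic thresholds. Its last step uses the multiplication matrix of Asadi and Chatterjee (2026, §5), who treat $F=\mathbb Q$.

**Lemma A.4.** *Let $F$ be a subfield of a real closed field $R$. Every $\sigma\in R$ algebraic over $F$ is an eigenvalue of a square matrix over $F$ that has strictly positive left and right eigenvectors for $\sigma$, with entries in $R$.*

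*Proof.* For a subfield $E\subseteq R$, let $E^\sharp$ be the set of such eigenvalues of matrices over $E$. It contains $E$, grows with $E$, and consists of elements algebraic over $E$. Put $G=F^\sharp$.

*Step 1: $G$ is a field and $G^\sharp=G$.* Let $\sigma\in E^\sharp$, with matrix $B$ and positive right and left eigenvectors $y,v$. Let $\rho\in E(\sigma)^\sharp$. Its matrix can be written $(f_{ij}(\sigma))$ for polynomials $f_{ij}$ over $E$; call its positive eigenvectors $y',v'$. The block matrix $(f_{ij}(B))$ has entries in $E$ and eigenvectors $y'\otimes y$ and $v'\otimes v$ for $\rho$. Thus $E(\sigma)^\sharp=E^\sharp$. By induction, $F(\sigma_1,\dots,\sigma_k)^\sharp=G$ for all $\sigma_1,\dots,\sigma_k\in G$, which proves both assertions.

*Step 2: Roots and magnitudes.* Let $\Gamma_k(t)$ be the $k\times k$ matrix with ones on the superdiagonal, $t$ in the lower-left corner, and zeros elsewhere. For $t>0$ and $r=t^{1/k}$, it has right and left eigenvectors $(1,r,\dots,r^{k-1})$ and $(r^{k-1},\dots,r,1)$ for $r$. So $G$ contains the positive roots of its positive elements.

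It follows that every positive $\delta\in R$ algebraic over $G$ is within an integer factor of a positive element of $G$. Indeed, take a nontrivial relation $\sum_{i=0}^\ell g_i\delta^i=0$ over $G$. Its two largest terms in absolute value, say those with indices $i>j$, differ by a factor of at most $\ell$. Then $r=|g_j/g_i|^{1/(i-j)}\in G$ satisfies $1/\ell\le\delta/r\le\ell$.

*Step 3: A polynomial estimate.* For each $n$ there is an integer $C$ with the following property. If $\deg f\le n$ and neither $f$ nor any derivative of $f$ changes sign on $(-1,1)$, then every coefficient of $f$ has absolute value at most $C|f(0)|$.

Over $\mathbb R$, the polynomials of this kind with coefficient norm one form a compact set. None vanishes at $0$, since a zero of order $j$ would make $f^{(j-1)}$ change sign. This gives $C$, and Tarski's transfer principle gives the same statement over $R$.

*Step 4: Conclusion.* Suppose some element of $R\setminus G$ is algebraic over $G$. Choose one, $\sigma$, of least degree $n\ge2$, with minimal polynomial $p(T)$. All roots in $R$ of $p',\dots,p^{(n-1)}$ lie in $G$, and there is at least one. Let $g$ be a root nearest to $\sigma$, and put $\delta=|\sigma-g|>0$.

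Apply Step 3 to $\xi\mapsto p'(\sigma+\delta\xi)/p'(\sigma)$ and integrate term by term. This gives
$$Q(T):=\frac{p(T)}{p'(\sigma)(T-\sigma)}=1+\sum_{j=1}^{n-1}\kappa_j\Big(\frac{T-\sigma}{\delta}\Big)^j,\qquad|\kappa_j|\le C. \tag{3}$$
Take $r\in G$ within an integer factor of $\delta$, as in Step 2. Since $(\sigma-g)/r$ is bounded by an integer, it lies between consecutive points of any evenly spaced rational grid. Hence, for every rational $\varepsilon\in(0,1)$, there are $\alpha<\sigma<\alpha'$ in $G$ with $\alpha'-\alpha\le\varepsilon\delta$.

Put $\xi=(T-\alpha)/(\alpha'-\alpha)$. The Bernstein polynomials
$$\beta_i(T)=\binom{n-1}{i}\xi^i(1-\xi)^{n-1-i}\in G[T],\qquad0\le i<n,$$
form a basis of the polynomials of degree less than $n$. They sum to one and are positive at $\sigma$. By (3), the coefficients of $Q-1$ in powers of $\xi$, and so in this basis, are bounded in absolute value by $\varepsilon$ times an integer depending only on $n$. For small $\varepsilon$, therefore, $Q=\sum_iv_i\beta_i$ with all $v_i>0$.

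Define a matrix $B$ over $G$ by $T\beta_i\equiv\sum_jB_{ij}\beta_j\pmod p$. Evaluating at $\sigma$ shows that $(\beta_i(\sigma))_i$ is a right eigenvector for $\sigma$. The congruence $TQ\equiv\sigma Q\pmod p$ shows that $v$ is a left eigenvector. So $\sigma\in G^\sharp=G$, a contradiction. ∎

From now on, semialgebraic sets and functions are evaluated over any real closed field $R$ by means of their defining formulas. First-order statements about them hold over $R$ if and only if they hold over $\mathbb R$.

I also use the Łojasiewicz inequality (Bochnak, Coste, and Roy, 1998, Corollary 2.6.7). If $f$ and $h$ are continuous semialgebraic functions on a compact semialgebraic set and $h=0$ implies $f=0$, then $|f|^k\le C|h|$ for some positive integers $k$ and $C$.

**Lemma A.5.** *Let $D$ be basic open, and let $\psi:D\to[0,1]$ be semialgebraic and upper semicontinuous. Let $\zeta$ be a point of $D$ over a real closed field, with $\psi(\zeta)=0$. There are a basic open $D'\subseteq D$ containing $\zeta$, an integer $k\ge1$, and a rational function $H$ with nonvanishing denominator on $D'$ such that $H(\zeta)=0$ and $\psi^k\le H<1$ on $D'$.*

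*Proof.* Membership in $\{\psi=0\}$ is determined by the signs of finitely many rational polynomials. Let $h$ be the sum of the squares of those that vanish at $\zeta$. Shrink $D$ by requiring the others to have the signs they have at $\zeta$. On $D$, $h=0$ now implies $\psi=0$.

Let $q$ be the product of the polynomials defining $D$, including those defining $Z$. It is positive on $D$ and zero on its boundary. The closure $E$ of $\{(z,t):z\in D,\ 0\le t\le\psi(z)\}$ is compact and semialgebraic. By upper semicontinuity, each $(z,t)\in E$ with $z\in D$ satisfies $t\le\psi(z)$. So on $E$, $h(z)=0$ implies $tq(z)=0$. The Łojasiewicz inequality gives $(\psi q)^k\le Ch$ on $D$. Take $H=Ch/q^k$ and $D'=\{z\in D:q^k>Ch\}$. ∎

**Lemma A.6.** *Every set $U$ with Property 2 is representable.*

*Proof.* Let $s^*(z)=\inf\{s:(z,s)\in U\}\in[0,\infty]$. Property 2 implies that $s^*$ is semialgebraic and lower semicontinuous, and that $U=\{(z,s)\in\mathcal U:s\ge s^*(z)\}$.

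I claim that for every point $(\zeta,\sigma)$ of $\mathcal U\setminus U$, over any real closed field $R$, some representable $K\supseteq U$ omits $(\zeta,\sigma)$.

*Case 1: $s^*(\zeta)=\infty$.* Apply Lemma A.5 to $\psi=\min\{1,1/s^*\}$ on $Z$, obtaining $D'$, $k$, and $H$. Let $K$ be the set (2) for $D'$ and the system
$$y_j\le sy_{j-1}\quad(1\le j\le k),\qquad y_0\le H(z)y_k.$$
If $(z,s)\in U$ and $z\in D'$, then $\psi(z)<1$, so $s^{-k}\le\psi(z)^k\le H(z)$. Thus $y_j=s^j$ is a solution, and $U\subseteq K$. At $\zeta$ we have $H=0$, which forces $y=0$.

*Case 2: $\sigma<\sigma^*:=s^*(\zeta)<\infty$.* By quantifier elimination, $\sigma^*$ is algebraic over $F=\mathbb Q(\zeta)$. Apply Lemma A.4 within the real closure of $F$ in $R$. It yields an $n\times n$ matrix $B$ of rational functions such that $B(\zeta)$ has positive right and left eigenvectors $y^*,v^*$ for $\sigma^*$.

Scale $y^*$ so that its least entry is one. Its entries are algebraic over $F$, so they are all smaller than some element $Y(\zeta)$ of $F$, where $Y$ is a rational function. Choose a basic open $D$ containing $\zeta$ on which all denominators are nonzero and $Y>1$. On $D$, define
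$$f(z)=\min_{y\in[1,Y(z)]^n}\ \max_i\frac{(B(z)y)_i}{y_i}.$$
This function is continuous and semialgebraic, and $y^*$ shows that $f(\zeta)\le\sigma^*$. Applying Lemma A.5 to $\psi=\min\{1,(f-s^*)^+\}$ gives $D'$, $k$, and $H$ with $H(\zeta)=0$ and
$$f-H^{1/k}\le s^*\quad\text{on }D'. \tag{4}$$
Let $K$ be the set (2) for $D'$, with $N$ the identity matrix and
$$M=B\otimes I_k-I_n\otimes\Gamma_k(H).$$

Suppose $(z,s)\in U$ and $z\in D'$. Let $y$ attain $f(z)$, and put $r=H(z)^{1/k}$ and $w=(1,r,\dots,r^{k-1})$. Then $y\otimes w$ is nonnegative and nonzero, and (4) gives
$$M(y\otimes w)\le(f(z)-r)(y\otimes w)\le s(y\otimes w).$$
Hence $U\subseteq K$.

At $\zeta$, choose $\eta\in R$ with $0<\eta<\sigma^*-\sigma$. The vector $w'=(\eta^{k-1},\dots,\eta,1)$ satisfies $w'^\top\Gamma_k(0)\le\eta w'^\top$. So the positive vector $v=v^*\otimes w'$ satisfies $v^\top M(\zeta)\ge(\sigma^*-\eta)v^\top$. For any nonzero $y\ge0$ this gives $v^\top M(\zeta)y>\sigma v^\top y$, which rules out $M(\zeta)y\le\sigma y$. The claim is proved.

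Now take the axioms of real closed fields together with the sentences "$(\zeta,\sigma)\in\mathcal U\setminus U$" and "$(\zeta,\sigma)\in K$" for all representable $K\supseteq U$, where $\zeta$ and $\sigma$ are constant symbols. By the claim, this theory has no model. By the compactness theorem of first-order logic, some finite part has none. Therefore $U$ is the intersection of finitely many representable sets, and it is representable by Lemma A.3. ∎

Lemmas A.6, A.2, and A.1 together give $2\Rightarrow3$. ∎

### A.2 Theorem 4.2 Proof

*Upper bounds.* Lemma 2.3 expresses safety as a universal sentence of polynomial length in $(\mu,z,s)$, so the problem is in $\forall\mathbb R$.

Now fix $m$ and let $n=|\Theta|$. If $a$ is not safe, then for some $u$ a rival $b$ beats $a$ under some cap $u^t$ at a vertex of $P_u(a)$. A certificate lists $b$, $t$, and $n-1$ binding constraints that determine this vertex together with $\sum_\theta\mu_\theta=1$.

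By Cramer's rule, the certificate's validity at $u$ depends only on the signs of polynomially many $n\times n$ determinants whose entries are affine in $(z,s)$. For fixed $m$, these polynomials can be computed in polynomial time by interpolation. Existential sentences in a fixed number of real variables can be decided in time polynomial in the number, degrees, and bit lengths of their polynomials (Renegar, 1992). Hence safety is in coNP.

With three prizes, the entries of these determinants are $\alpha+\beta s$ with $\alpha,\beta\in\{-1,0,1\}$. Each determinant has integer coefficients whose absolute values sum to at most $n!\,2^n$. None that is nonzero has a root in $(0,s_0]$, where $s_0=1/(n!\,2^{n+1})$. Safety is therefore constant on $(0,s_0]$. By Proposition 3.2, $a$ is safe if and only if it is safe at $s_0$. This is decided by one linear program of polynomial size for each rival.

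*Lower bounds.* By Ville's theorem of the alternative, $My\le0$ has no nonzero solution $y\ge0$ if and only if some $v\ge0$ makes every entry of $v^\top M$ positive. Consider any system of strict homogeneous linear inequalities in $v\ge0$ whose coefficients are rational polynomials in $z$ of degree at most two. Lemmas A.1 and A.2 convert it, in polynomial time, into a menu of the required kind such that
$$a\text{ is not safe at }(z,s)\quad\Longleftrightarrow\quad\text{the system is solvable at }z. \tag{5}$$

*Any fixed $m\ge3$.* Take a 3-SAT formula in $\ell$ variables. Following the idea of Matsui (1996), use nonnegative unknowns $v_i$ and $v_{ij}$ for $i<j$. Put $\varepsilon=1/9$ and
$$V=\sum_i\varepsilon^iv_i,\qquad W=\sum_i\varepsilon^{2i}v_i+2\sum_{i<j}\varepsilon^{i+j}v_{ij}.$$
Give a positive literal the value $v_i$ and a negative literal the value $1-v_i$. Require the three values in each clause to sum to more than $1/2$, and impose
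$$v_i<1,\qquad v_{ij}>v_i+v_j-1,\qquad W-2z_1V+z_1^2<\varepsilon^{2\ell}/24. \tag{6}$$
To make the system homogeneous, multiply the terms free of $v$ by a new unknown $v_0$. The constraints $0\le v_i<v_0$ make $v_0$ positive, so solvability is unchanged.

Suppose the formula is satisfiable. A satisfying assignment, with $v_{ij}=v_iv_j$ and $z_1=V\in[0,1/8)$, makes $W-2z_1V+z_1^2$ zero. Slightly shrinking the $v_i$ and slightly raising the $v_{ij}$ and $z_1$ gives a solution with $z_1\in(0,1)$. Any such $z_1$ extends to a point of $Z$.

Conversely, take a solution and let $\delta_i=\min\{v_i,1-v_i\}$. We have $v_i(1-v_i)\ge\delta_i/2$ and
$$v_iv_j-v_{ij}\le\min\{v_iv_j,(1-v_i)(1-v_j)\}\le\delta_i.$$
Since $\sum_{j>i}\varepsilon^{i+j}\le\varepsilon^{2i}/8$, it follows that
$$W-V^2=\sum_i\varepsilon^{2i}v_i(1-v_i)-2\sum_{i<j}\varepsilon^{i+j}(v_iv_j-v_{ij})\ \ge\ \frac14\sum_i\varepsilon^{2i}\delta_i.$$
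As $W-V^2\le W-2z_1V+z_1^2$, (6) forces every $\delta_i<1/6$. Round each $v_i$ to the nearest integer. A clause made false by this assignment would have had a sum below $1/2$, so the formula is satisfied. By (5), $a$ is safe if and only if the formula is unsatisfiable.

*Unrestricted $m$.* Given signs $\chi_{ijk}\in\{-1,1\}$ for $1\le i<j<k\le\ell$, it is $\exists\mathbb R$-complete to decide whether there are points $p_1,\dots,p_\ell\in\mathbb R^2$ with
$$\chi_{ijk}\det(p_j-p_i,\ p_k-p_i)>0\quad\text{for all }i<j<k \tag{7}$$
(Mnëv, 1988; see Matoušek, 2014). Here $\exists\mathbb R$ is the class of complements of $\forall\mathbb R$ problems.

Take $m=2\ell+2$, define $z^\circ\in Z$ by $z^\circ_r=1-r/(m-1)$, and read $z-z^\circ$ as the coordinates of the $\ell$ points. Multiply each inequality in (7) by a single unknown $v_0\ge0$. Any solution of (7) can be scaled down, and $Z$ is open, so the resulting system is solvable at some $z\in Z$ exactly when (7) is solvable. By (5), $a$ is safe if and only if (7) has no solution. ∎
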